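# A self-tuning smoothed stochastic algorithm for regular and irregular quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the truncation of the gain in the smoothed Robbins–Monro quantile algorithm and let the gain determine the bandwidth. For i.i.d. data and the logistic kernel, the resulting estimator $x_n$ converges almost surely whenever the quantile $q_p$ is unique. Suppose further that the density is bounded outside each neighborhood of $q_p$ and is asymptotic, on each side of $q_p$, to a positive multiple of $|x-q_p|^{\alpha-1}$, with $\alpha>0$ unknown. Then $x_n$ has a limit law at the rate $n^{-1/(2\alpha)}$ of the empirical quantile, and the limit law of $\sqrt n\,(F(x_n)-p)$ has second moment $p(1-p)(1+\alpha)^2/(4\alpha)$. A reweighting that does not use $\alpha$ lowers this to $p(1-p)$, the value for the empirical quantile.

## 1. Introduction

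A quantile computed from a data stream often serves as a threshold, such as a Value at Risk or an alarm level. If the data have distribution function $F$, an estimate $x_n$ of the $p$-quantile $q_p$ is then judged by its coverage error $F(x_n)-p$.

For the empirical quantile, this error multiplied by $\sqrt n$ is asymptotically $\mathcal N(0,p(1-p))$ for every continuous $F$. The density may vanish at $q_p$, as can happen between two subpopulations, or it may be infinite there. If $|F(x)-p|$ behaves like $|x-q_p|^\alpha$, the empirical quantile converges at the rate $n^{-1/(2\alpha)}$ (Smirnov, 1952; Knight, 1998).

Recursive estimators descend from Robbins and Monro (1951). Tierney (1983) and Holst (1987) divided the step by a running estimate of the density $f(q_p)$, and Amiri and Thiam (2014) also smoothed the indicator in the update. The density estimate is truncated, as is customary for stochastic Newton methods (see Bercu et al., 2020). The resulting limit theorems require $0<f(q_p)<\infty$, as do those of Chen et al. (2025) for smoothed and averaged iterates.

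Less is known for $\alpha\neq1$. With steps of order $1/n$ and $\alpha>1$, the Robbins–Monro error is of order $(\ln n)^{-1/(\alpha-1)}$ (Ljung et al., 1992, Theorem 8.2). Non-Gaussian limits for prescribed steps were obtained by Kersting (1978) and Kaniovski and Pflug (1995), and for constant steps by Zhang et al. (2026). Averaging attains $n^{-1/(2\alpha)}$ for $\alpha>1$ if the step exponent is chosen from $\alpha$ (Yu et al., 2026). For unknown $\alpha$, bisection methods reach this rate up to logarithmic factors (Zhu et al., 2016). The most recent bound that we know is $(n^{-1}\ln^3n)^{1/(2\alpha)}$, due to Yu et al. (2026). These bisection results are non-asymptotic, need only a lower bound on $|F(x)-p|$, and use only noisy values of $F$. Outside stochastic approximation, the selection algorithm of McGregor and Valiant (2012) approximates the median of a randomly ordered list to within $n^{1/3+o(1)}$ ranks in constant memory.

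In the algorithm of Amiri and Thiam, the density is estimated along the iterates. It therefore measures the slope of $F$ at the scale of the current error, which remains meaningful when $f(q_p)$ is zero or infinite. The truncation discards this information. We ask what the algorithm does if the information is kept.

Our contributions are the following.

(i) An untruncated version of the algorithm is strongly consistent for every distribution with a unique $p$-quantile.

(ii) Under the density assumptions (A2) and (A3) below, it has a limit law at the rate $n^{-1/(2\alpha)}$ for every $\alpha>0$. It does not use $\alpha$ and loses no logarithmic factor.

(iii) Under the same assumptions, we compute the second moment of the limiting coverage error. A reweighted version matches the empirical quantile in this respect for all $\alpha$ at once.

To our knowledge, no stochastic approximation procedure was known to have property (ii) or (iii).

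Section 2 presents the algorithm and Section 3 states the results. Section 4 gives numerical values of the constants. The proofs are in Section 5, and auxiliary lemmas are in the Appendix.

## 2. Presentation of the algorithm

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$, and let $p\in(0,1)$. Throughout, we use the logistic kernel
$$H(z)=(1+e^{-z})^{-1},\qquad K=H'=H(1-H).$$
The algorithm of Amiri and Thiam (2014) is
$$
\begin{cases}
x_n=x_{n-1}+\dfrac1{na_n}\Big[p-H\Big(\dfrac{x_{n-1}-X_n}{b_n}\Big)\Big],\\[2mm]
a_n=\max\{\mu,\min\{f_n,\nu\ln(n+1)\}\},\\[1mm]
f_n=\dfrac1n\displaystyle\sum_{i=1}^n\frac1{h_i}K\Big(\frac{x_{i-1}-X_i}{h_i}\Big),
\end{cases}\tag{1}
$$
with deterministic bandwidths $b_n$ and $h_n$.

Without the lower bound $\mu$, the steps could be much longer than the kernel window, and the iterates could jump over the data without detecting them. We prevent this by keeping the window wider than the step. Put $L(s)=\ln(e+s)$, choose constants $x_0\in\mathbb R$ and $S_0>0$, and define
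$$
\begin{cases}
h_n=L(S_{n-1})/S_{n-1},\\[1mm]
S_n=S_{n-1}+\dfrac{\omega_n}{h_n}K\Big(\dfrac{x_{n-1}-X_n}{h_n}\Big),\\[2mm]
x_n=x_{n-1}+\dfrac1{S_n}\Big[p-H\Big(\dfrac{x_{n-1}-X_n}{h_n}\Big)\Big].
\end{cases}\tag{2}
$$
We consider two choices of weights:
$$
\omega_n=1\quad(\textit{plain}),\qquad\qquad
\omega_n=\max\Big\{\frac12,\frac{L(S_{n-1})}{L(n)}\Big\}\quad(\textit{calibrated}).
$$

With plain weights, $S_n=S_0+nf_n$. Thus, apart from the initial term $S_0$, (2) is (1) with $\mu=0$, $\nu=\infty$ and a common data-driven bandwidth. Bandwidths that shrink where the density is large go back at least to Breiman et al. (1977). The algorithm stores two numbers, together with $n$ in the calibrated case.

The following heuristic explains the rate. If the iterates fluctuate at distance $\ell$ from $q_p$, then $S_n\approx n\ell^{\alpha-1}$. Steps of size $1/S_n$ sustain fluctuations with $\ell^{\alpha+1}\approx1/S_n$. Together these relations give $\ell^{2\alpha}\approx1/n$.

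## 3. Assumptions and main results

We use the following assumptions.

**(A1)** $F(x)<p<F(y)$ whenever $x<q_p<y$.

**(A2)** $F$ has a density $f$ that is bounded outside every neighborhood of $q_p$.

**(A3)** There are $\alpha,c_+,c_->0$ such that $f(q_p\pm x)\sim\alpha c_\pm x^{\alpha-1}$ as $x\downarrow0$.

Assumption (A3) holds with $\alpha=1$ if $f$ is positive and continuous at $q_p$. It also covers jumps between positive values ($\alpha=1$), zeros ($\alpha>1$) and poles ($\alpha<1$).

**Theorem 1.** *Let $(x_n,S_n)$ be generated by (2), and assume (A1). Then $x_n\to q_p$ and $S_n\to\infty$ a.s. in each of the following cases:*

(a) *the weights are plain;*

(b) *the weights are calibrated and (A2) holds.*

Part (a) allows atoms, gaps in the support and singular distributions.

We now describe the limit law. Put $\sigma^2=p(1-p)$ and $\kappa=1+1/\alpha$. Let $\bar f(\pm x)=\alpha c_\pm x^{\alpha-1}$ for $x>0$, let $\bar f(0)=0$, and set
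$$\bar g(x)=\int_0^x\bar f,\qquad \bar G(x)=\int_0^x\bar g,\qquad\text{so that}\quad \bar g^2=\kappa\bar f\,\bar G.$$
For $0<\omega<\kappa$ and a Brownian motion $B$, consider
$$
dw=-(1-\omega/\kappa)\,\bar g(w)\,d\zeta+\sigma\,dB_\zeta,\qquad A(\zeta)=\omega\int_0^\zeta\bar f(w(u))\,du.\tag{3}
$$
The drift is continuous and decreasing, so the solution is pathwise unique and does not explode. It is recurrent. Since $\bar f$ is locally integrable, the occupation formula shows that $A$ is a continuous increasing bijection of $[0,\infty)$.

By Lemma 7, $W_v=w(A^{-1}(v))$ is an ergodic diffusion with invariant law
$$\pi(dz)\propto\bar f(z)e^{-\lambda\bar G(z)}dz,\qquad \lambda=2(1-\omega/\kappa)/\sigma^2 .$$
Take a stationary version $(W_v)_{v\in\mathbb R}$ and put
$$
T(v)=\int_{-\infty}^v\frac{e^{2u/\kappa}}{\omega\bar f(W_u)}\,du,\qquad
(\xi_t,\Sigma_t)=\big(e^{-v/(\alpha+1)}W_v,\;e^v\big)\quad\text{for }t=T(v).\tag{4}
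$$
We have $\int\bar f^{-1}d\pi<\infty$, and $T(v)$ has the law of $e^{2v/\kappa}T(0)$. Hence $T$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$, and $(\xi,\Sigma)$ is a continuous process on $(0,\infty)$. Shifting $W$ shows that, for $c>0$,
$$
(\xi_{ct},\Sigma_{ct})_{t>0}\overset{\mathcal D}{=}\big(c^{-1/(2\alpha)}\xi_t,\;c^{\kappa/2}\Sigma_t\big)_{t>0}.\tag{5}
$$
This is a time change of the type introduced by Lamperti (1972).

**Theorem 2.** *Let $(x_n,S_n)$ be generated by (2), and assume (A1)–(A3). Take $\omega=1$ for plain weights and $\omega=\kappa/2$ for calibrated weights.*

(a) *We have*
$$\big(n^{1/(2\alpha)}(x_n-q_p),\;n^{-\kappa/2}S_n\big)\xrightarrow{\mathcal D}(\xi_1,\Sigma_1).$$

(b) *We have $\sqrt n\,(F(x_n)-p)\xrightarrow{\mathcal D}Z=\bar g(\xi_1)$, where*
$$
\mathbb EZ^2=\begin{cases}
p(1-p)\,\dfrac{(1+\alpha)^2}{4\alpha}&\text{for plain weights},\\[2mm]
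p(1-p)&\text{for calibrated weights}.
\end{cases}
$$

The proof gives, for any $\omega\in(0,\kappa)$,
$$\mathbb E\,\bar g(\xi_1)^2=\frac{\sigma^2\kappa^2}{4\omega(\kappa-\omega)}.\tag{6}$$
This is smallest at $\omega=\kappa/2$, which is also the growth exponent of $S_n$. The algorithm can therefore read its best weight from its own gain, and this is what the calibrated weights do. For the same reason, $(2\ln S_n/\ln n-1)^{-1}$ estimates $\alpha$ consistently.

Suppose that $f$ is positive and continuous at $q_p$. Then $\omega=1$ in both cases, $\Sigma_1=f(q_p)$, and $\xi_1$ is $\mathcal N(0,p(1-p)/f^2(q_p))$. We recover the limit of Amiri and Thiam (2014) without derivatives of $f$ and without a known lower bound $\mu\le f(q_p)$.

The rate cannot be improved in the local minimax sense. Indeed, samples from the densities $f(x)[1+n^{-1/2}(p-\mathbb 1_{\{x\le q_p\}})]$ are contiguous to samples from $f$, and their $p$-quantiles lie at distance of order $n^{-1/(2\alpha)}$ from $q_p$.

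In contrast, the truncated algorithm inherits the logarithmic rate of the Robbins–Monro process.

**Proposition 3.** *Assume (A1)–(A3) with $\alpha>1$. Let $(x_n)$ be generated by (1) from a constant $x_0$, with $0<\mu,\nu<\infty$. Suppose that $b_n=O(n^{-\beta})$ and $1/h_n=O(n^{1-\beta})$ for some $\beta\in(0,1/2)$. Then, with positive probability,*
$$\liminf_{n\to\infty}\,(\ln n)^{1/(\alpha-1)}(x_n-q_p)>0 .$$

Theorem 2 concerns a fixed $F$ with the same exponent on both sides of $q_p$. Part (b) gives the second moment of the limit law. We do not claim convergence of moments, nor that $Z$ is Gaussian in the irregular cases.

## 4. Numerical values

The double Weibull density $\frac\alpha2|x|^{\alpha-1}e^{-|x|^\alpha}$ satisfies (A1)–(A3) at its median. Table 1 evaluates Theorem 2 for several shapes. Its entries are exact asymptotic values, not simulation results.

**Table 1.** Rate of convergence and values of $\mathbb EZ^2/(p(1-p))$. The value for the empirical quantile is 1.

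| $\alpha$ | Rate | Plain | Calibrated | Limit of the calibrated weights |
|---|---|---|---|---|
| 1/4 | $n^{-2}$ | 25/16 | 1 | 5/2 |
| 1/2 | $n^{-1}$ | 9/8 | 1 | 3/2 |
| 1 | $n^{-1/2}$ | 1 | 1 | 1 |
| 2 | $n^{-1/4}$ | 9/8 | 1 | 3/4 |
| 3 | $n^{-1/6}$ | 4/3 | 1 | 2/3 |

The efficiency $4\alpha/(1+\alpha)^2$ of the plain algorithm is unchanged when $\alpha$ is replaced by $1/\alpha$. It is at least $3/4$ for $1/3\le\alpha\le3$. The calibrated weights are ratios of logarithms, so their benefit may appear only in long streams.

## 5. Proofs

We translate the data so that $q_p=0$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$.

In one-step computations, $x,S,h$ stand for $x_{n-1},S_{n-1},h_n$. A superscript $+$ marks the value one step later, $\Delta$ denotes the increment, and $\mathbb E_*=\mathbb E[\,\cdot\,|\mathcal F_{n-1}]$. Put
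$$Y=H\Big(\frac{x-X_n}h\Big)-p,\qquad D=\frac1hK\Big(\frac{x-X_n}h\Big),\qquad J=\frac{\omega_nD}S.$$
Then $S^+=S(1+J)$ and $x^+=x-Y/S^+$. Since $K\le1/4$, $L\ge1$ and $L(s)/s$ is decreasing,
$$
\tfrac12\le\omega_n\le L(S),\qquad 0\le J\le\frac{\omega_n}{4L(S)}\le\frac14,\qquad |\Delta x|\le\frac1S\le h,\qquad h^+\le h.\tag{7}
$$

Let $g=F-p$ and $G(x)=\int_0^xg$. By (A1), $G$ is convex, vanishes only at $0$ and tends to infinity at $\pm\infty$. Define
$$G_h(x)=\int G(x-hz)K(z)\,dz,\qquad g_h=G_h',\qquad f_h=G_h''.$$
Then $\mathbb E_*Y=g_h(x)$ and $\mathbb E_*D=f_h(x)$. We omit the argument $x$ when no confusion can arise.

By convexity, $G_h$ is nondecreasing in $h$, and $G\le G_h\le G+Ch$. From $|K'|\le K$ we get $|f_h'|\le f_h/h$, so $f_h\le e f_h(x)$ between $x$ and $x^+$. Taylor's formula gives
$$
G_{h^+}(x^+)\le G_h(x^+)\le G_h-\frac{g_hY}{S^+}+\frac{2f_h}{(S^+)^2}.\tag{8}
$$

### 5.1. Proof of Theorem 1

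The last term of (8) will be absorbed by the decrease of $1/S_n$. Bercu et al. (2025) make a related use of the inverse Hessian in logistic regression.

Since $|g_hY|\le1$,
$$-\frac{g_hY}{S^+}\le-\frac{g_hY}S+\Big(\frac1S-\frac1{S^+}\Big).$$
By (7), $\mathbb E_*[1/S-1/S^+]\ge2f_h/(5S^2)$. Hence $Q_n=G_{h_{n+1}}(x_n)+6/S_n$ satisfies
$$
\mathbb E_*Q^+\le Q-g_h^2/S.\tag{9}
$$
By Lemma 5, $Q_n$ converges and $\sum_n g_{h_n}(x_{n-1})^2/S_{n-1}<\infty$ a.s. In particular, $(x_n)$ is bounded.

On the event that $(S_n)$ is bounded, $f_{h_n}(x_{n-1})$ is bounded below. Then $\sum\mathbb E_*J=\infty$, so $\sum J=\infty$ by Lemma 5, which is a contradiction. Thus $S_n\to\infty$ and $h_n\to0$ a.s.

It follows that $G(x_n)$ converges. Since $G$ takes each value at most twice and $\Delta x_n\to0$, the sequence $(x_n)$ has a limit $x_\infty$. It remains to show that $x_\infty=0$.

*Case (b).* On $\{x_\infty\ne0\}$, the quantity $|g_{h_n}(x_{n-1})|$ is eventually bounded below, so $\sum1/S_n<\infty$. By (A2), $f_{h_n}(x_{n-1})$ is bounded on this event. By (7),
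$$\mathbb E_*\Delta\ln L(S)\le\frac{\omega_nf_h}{S\,L(S)}\le\frac{f_h}S.$$
The right-hand side is summable, so $(S_n)$ is bounded by Lemma 5. The event is therefore null.

*Case (a).* Fix $d>0$ and put $\delta=g(d)/2>0$. The function $\tilde H(z)=H(z)-zK(z)$ is a distribution function, since $\tilde H'(z)=-zK'(z)\ge0$. Moreover,
$$\frac{\partial}{\partial h}\big[h\,g_h(y)\big]=\mathbb E\,\tilde H\Big(\frac{y-X_1}h\Big)-p .$$
For $y\ge2d$ and all small $h$, both this derivative and $g_h(y)$ are at least $\delta$. In that range, $h(g_h(y)-\delta)$ is thus nonnegative and nondecreasing in $h$.

Put $\Psi_n=g_{h_{n+1}}(x_n)-\delta$, and suppose that $x\ge3d$ and $S\ge s_0$, with $s_0$ large. Using $h/h^+\le1+J$ and then Taylor's formula, we obtain
$$
\Psi^+\le(1+J)\big(g_h(x^+)-\delta\big)\le(1+J)\Psi-\frac{f_hY}S+\frac{Cf_h}{S\,L(S)} .
$$
Since $\mathbb E_*J=f_h/S$ and $\Psi=g_h-\delta$, this yields
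$$\mathbb E_*\Delta\Psi\le-\frac{\delta f_h}{2S}$$
when $s_0$ is large enough.

Apply Lemma 5 to the nonnegative process $\Psi+2$, started at time $m$ and stopped when $x_n<3d$ or $S_n<s_0$. On the event that it is never stopped, $\sum\mathbb E_*J<\infty$, so $(S_n)$ is bounded. This event is therefore null. A union over $m$ and rational $d$ gives $x_\infty\le0$ a.s., and symmetry gives $x_\infty\ge0$. ∎

### 5.2. Proof of Theorem 2

Put $\alpha_0=\min\{\alpha,1\}$, and note that $1/\alpha_0<\kappa$. Let
$$r_n=|x_n|+h_{n+1},\qquad \tau(s)=\inf\{n:S_n\ge s\}.$$
By Theorem 1, $r_n\to0$ and $\tau(s)<\infty$ a.s. By (7), $\tau(s)$ is bounded below by a deterministic quantity that tends to infinity with $s$.

**Step 1. A first bound on the weights.** Lemma 4(c) and $h\ge1/S$ give $f_h\le CS^{1-\alpha_0}$. Therefore, for $0<\beta<\alpha_0$,
$$\mathbb E_*\Delta S^\beta\le CS^{\beta-\alpha_0}L(S)\le C,$$
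and $\mathbb ES_n^\beta\le Cn$. The Borel–Cantelli lemma along $n=2^j$ and the monotonicity of $S_n$ give $\limsup\ln S_n/\ln n\le1/\alpha_0$ a.s. For both choices of weights it follows that
$$
\limsup_{n\to\infty}\omega_n\le1/\alpha_0<\kappa\quad\text{a.s.}\tag{10}
$$

**Step 2. Estimates at the passage times.** We show that, as $s\to\infty$,
$$
\sup_{n\ge\tau(s)}r_n=O_P\big(s^{-1/(\alpha+1)}\big)\qquad\text{and}\qquad\tau(s)=O_P\big(s^{2/\kappa}\big).\tag{11}
$$

Choose $\theta\in(0,\alpha_0)$ such that $\kappa'=(1+\theta)^3/\alpha_0<\kappa$. Call the time $n$ *good* if $r_n\le\delta$ and $\omega_{n+1}\le(1+\theta)/\alpha_0$. Here $\delta$ is small enough that, in a step starting from a good time, Lemma 4 applies, $J\le\theta$ and $\mathbb E_*Y^2\ge\sigma^2/2$. This is possible because $S\ge1/r$ and $\mathbb E_*Y^2\to\sigma^2$ as $r\to0$.

Let $\rho_m$ be the first time $n\ge m$ that is not good. By Theorem 1 and (10), $\mathbb P(\rho_m<\infty)\to0$ as $m\to\infty$.

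For every $\beta>0$, (7) gives $\mathbb E_*\Delta S^\beta\ge cS^{\beta-1}f_h$. Since $S_{\tau(s)}\le5s/4$ for $s>S_0$,
$$
\mathbb E\sum_{n<\tau(s)}S_n^{\beta-1}f_{h_{n+1}}(x_n)\le C_\beta s^\beta.\tag{12}
$$

Put $U_n=S_n^{1+\theta}G_{h_{n+1}}(x_n)$, and multiply (8) by $(S^+)^{1+\theta}$. At a good time, $(1+J)^{1+\theta}\le1+(1+\theta)^2J$ and $(1+J)^\theta\le1+J$. Hence
$$
\mathbb E_*\Delta U\le S^\theta\big[\kappa'f_hG_h-g_h^2\big]+CS^{\theta-1}f_h .
$$
By Lemma 4(b) and $\bar g^2=\kappa\bar f\bar G$, the bracket is negative when $|x|\ge Mh$, provided that $M$ is large and $\delta$ is small. When $|x|<Mh$, Lemma 4(a) gives $G_h\le Ch^{\alpha+1}\le C/S$. In both cases,
$$
\mathbb E_*\Delta U\le CS^{\theta-1}f_h.\tag{13}
$$

Fix $m$ and $\Lambda>1$, take $s$ large, and define
$$\tau^*=\tau(s)\wedge\rho_m\wedge\inf\{n\ge m:U_n>\Lambda s^\theta\}.$$
The variable $U_m$ is bounded, so (12) and (13) give $\mathbb EU_{\tau^*}\le Cs^\theta$. Outside an event of probability at most $C/\Lambda+\mathbb P(\rho_m<\infty)$, we thus have $\tau^*=\tau(s)$ and $U_{\tau(s)}\le\Lambda s^\theta$. It follows that $Q_{\tau(s)}=O_P(1/s)$.

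The maximal inequality for the supermartingale $Q$ now gives $\sup_{n\ge\tau(s)}Q_n=O_P(1/s)$. Since $r_n^{\alpha+1}\le CQ_n$ at good times, the first part of (11) follows.

For the second part, put $u_n=S_nx_n$, so that $\Delta u=\omega_nDx-Y$. At a good time we have $ux\ge0$, $|g_h|\le Crf_h$ and $|x|\le r\le Sr^2$. Therefore
$$
\mathbb E_*\Delta(u^2)\ge-2|u||g_h|+\mathbb E_*Y^2-2\omega_n|x|f_h\ge\frac{\sigma^2}2-CSr^2f_h.\tag{14}
$$
For $m\le n<\tau^*$ we have $r_n^{\alpha+1}\le C\Lambda s^\theta S_n^{-1-\theta}$. With $\beta=2(\alpha-\theta)/(\alpha+1)>0$, this gives
$$
S_n^2r_n^2\le C_\Lambda s^{2\theta/(\alpha+1)}S_n^\beta\le C_\Lambda s^{2/\kappa}.
$$
Because $|u^+|\le\frac54|u|+1$, we also have $u_n^2\le C_\Lambda s^{2/\kappa}$ for $m\le n\le\tau^*$. Summing (14) and using (12), we find $\mathbb E(\tau^*-m)\le C_\Lambda s^{2/\kappa}$. This proves (11).

**Step 3. Diffusion approximation.** Put $\ell=s^{-1/(\alpha+1)}$ and $N=s^{2/\kappa}$, so that
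$$s\ell=\sqrt N,\qquad \ell^\alpha=N^{-1/2},\qquad \ell^{\alpha-1}=s/N .$$
After time $\tau(s)$, write $y=x/\ell$ and $\psi=s/S\in(0,1]$. Let $y^s(t)$ and $\psi^s(t)$ be their values at time $\tau(s)+\lfloor Nt\rfloor$. Then
$$
\Delta y=-\psi^+Y/\sqrt N,\qquad \Delta\psi=-\omega_n\psi\psi^+D/s,\qquad \sum|\Delta\psi|\le1 .
$$
By (11), $y^s(0)$ is tight. By (7) and (10), $\psi^s(0)\to1$ a.s.

Fix a horizon $t_0$, and stop the process as soon as $|y|>M$ or $\omega_n>\kappa$. By (10) and (11), the probability of ever stopping is arbitrarily small when $M$ and $s$ are large. Before stopping, $h/\ell\to0$ and $J\to0$ uniformly. Lemma 4 then gives, uniformly as $s\to\infty$,
$$
\mathbb E_*\Delta y=-\frac{\psi(\bar g(y)+o(1))}N+O\Big(\frac{\mathbb E_*|\Delta\psi|}{\sqrt N}\Big),\qquad
\mathbb E_*(\Delta y)^2=\frac{(\sigma^2+o(1))\psi^2}N.\tag{15}
$$
For each fixed $\varepsilon\in(0,1/2)$, it also gives
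$$
\mathbb E_*|\Delta\psi|\le\frac{C\psi^2(|y|+h/\ell)^{\alpha-1}}N,\qquad
\mathbb E_*|\Delta\psi|=\frac{\omega_n\psi^2(\bar f(y)+o(1))}N\ \text{ if }|y|\ge\frac\varepsilon2.\tag{16}
$$
Since $|\Delta y|\le N^{-1/2}$, (15) and Lemma 6 show that $(y^s)$ is C-tight, that is, tight with continuous limit points.

We next control the increments of $\psi$ made near $y=0$, where $\bar f$ may be singular. Let $\phi$ be the convex function with
$$\phi(0)=\phi'(0)=0,\qquad \phi''(z)=|z|^{\alpha_0-1}\mathbb 1_{\{|z|\le2\varepsilon\}}.$$
Then $|\phi'|\le C\varepsilon^{\alpha_0}$.

Suppose that $|y|\le\varepsilon$ and that $s$ is large. Every point between $y$ and $y^+$ has modulus at most $|y|+h/\ell\le2\varepsilon<1$. Hence $\phi''\ge(|y|+h/\ell)^{\alpha-1}$ almost everywhere on this segment. By (15), (16) and convexity,
$$
\mathbb 1_{\{|y|\le\varepsilon\}}\,\mathbb E_*|\Delta\psi|\le C\,\mathbb E_*\big[\Delta\phi(y)-\phi'(y)\Delta y\big].
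$$
Sum this over the first $\lfloor Nt_0\rfloor$ steps of the stopped process. By (15), $\mathbb E\sum|\mathbb E_*\Delta y|\le C_{M,t_0}$, and so
$$
\mathbb E\sum|\Delta\psi|\,\mathbb 1_{\{|y|\le\varepsilon\}}\le C_{M,t_0}\,\varepsilon^{\alpha_0}.\tag{17}
$$

The martingale part of the stopped process $\psi^s$ is negligible, since $\sum(\Delta\psi)^2\le\max J\to0$. Let $\chi_\varepsilon(z)=\min\{1,(2|z|/\varepsilon-1)_+\}$, and let $\omega^s(t)$ be the weight used in the step from rescaled time $t$. From (16) and (17),
$$
\psi^s(t)=1-\int_0^t\omega^s\,(\chi_\varepsilon\bar f)(y^s)\,(\psi^s)^2\,du+R^{s,\varepsilon}(t),\tag{18}
$$
where $\sup_{t\le t_0}|R^{s,\varepsilon}(t)|\to0$ in probability as $s\to\infty$ and then $\varepsilon\to0$. For fixed $\varepsilon$, the integrand is bounded before stopping. Thus $(\psi^s)$ is also C-tight.

In particular, the time $(\tau(2s)-\tau(s))/N$ that $\psi^s$ needs to fall to $1/2$ is bounded away from zero in probability. Together with (11), this shows that $\tau(s)/s^{2/\kappa}$ is tight in $(0,\infty)$. By monotonicity, so is $S_n/n^{\kappa/2}$.

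Consequently, with probability close to one, $n/N$ and $S_{n-1}/s$ stay in a fixed compact subset of $(0,\infty)$ for $\tau(s)<n\le\tau(s)+Nt_0+1$. The calibrated weights therefore converge in probability to $\ln s/\ln N=\kappa/2>1/2$, uniformly on this range. In both cases, $\omega^s\to\omega$ in probability, uniformly on $[0,t_0]$.

Let $(y,\psi)$ be any limit point of $(y^s,\psi^s)$. We use (15) and Lemma 6 for $y$. For $\psi$, we use (18) and monotone convergence as $\varepsilon\downarrow0$. This gives
$$
dy=-\psi\,\bar g(y)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle=\sigma^2\psi^2dt,\qquad
d\psi=-\omega\bar f(y)\psi^2dt,\qquad\psi(0)=1,\tag{19}
$$
where $\mathcal M$ is a continuous local martingale.

**Step 4. Identification of the limit.** Let $t_\infty\le\infty$ be the first zero of $\psi$. For $t<t_\infty$, put
$$w=\psi^{-1/(\alpha+1)}y,\qquad \zeta(t)=\int_0^t\psi^{2/\kappa}du .$$
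The homogeneity of $\bar f$ and $\bar g$, together with $y\bar f(y)=\alpha\bar g(y)$, turns (19) into
$$
dw=-(1-\omega/\kappa)\,\bar g(w)\,d\zeta+\psi^{-1/(\alpha+1)}d\mathcal M,\qquad d\ln(1/\psi)=\omega\bar f(w)\,d\zeta .
$$
The martingale term has bracket $\sigma^2\zeta$. In the clock $\zeta$, the process $w$ therefore solves (3) up to time $\zeta(t_\infty)$, on an enlarged space if necessary. Moreover, $\psi=e^{-A}$ and $dt=e^{2A/\kappa}d\zeta$.

If $\zeta(t_\infty)$ were finite, then $t_\infty$ would be finite and $\psi(t_\infty)$ would be positive, which is absurd. Hence $t_\infty\ge\zeta(t_\infty)=\infty$.

Now use $v=A(\zeta)$ as the clock. Since $w$ spends no time at $0$, we obtain
$$
\big(y(t),1/\psi(t)\big)=\big(e^{-v/(\alpha+1)}W_v,\;e^v\big)\quad\text{for }\ t=\int_0^v\frac{e^{2u/\kappa}}{\omega\bar f(W_u)}\,du,\tag{20}
$$
where $W$ is the diffusion of Section 3 started from $y(0)$. The law of $(y,\psi)$ is thus determined by that of $y(0)$.

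Let $\mathcal P$ be the set of limit points of the laws of $y^s(0)$ as $s\to\infty$. This set is tight by (11). Let $(P_v)$ be the semigroup of $W$.

Take $\pi'\in\mathcal P$, attained along a sequence $s_j$, and fix $v>0$. Apply Step 3 and (20) along a subsequence of $e^{-v}s_j$. The limit $\psi$ is continuous and decreases strictly to zero, so the first passage times below $e^{-v}$ converge jointly with the processes. These passages occur at the times $\tau(s_j)$. Hence
$$\pi'=\pi_vP_v\quad\text{for some }\pi_v\in\mathcal P.$$
Letting $v\to\infty$, the tightness of $\mathcal P$ and Lemma 7 give $\pi'=\pi$. Comparing (20) with (4), we conclude that
$$
\big(y^s(t),1/\psi^s(t)\big)_{t\ge0}\xrightarrow{\mathcal D}\big(\xi_{T(0)+t},\Sigma_{T(0)+t}\big)_{t\ge0}.\tag{21}
$$

**Step 5. Proof of (a).** Fix $\varepsilon>0$, take $s=\varepsilon n^{\kappa/2}$, and put
$$V_n^\varepsilon(t)=\big(n^{1/(2\alpha)}x_{\tau(s)+\lfloor nt\rfloor},\;n^{-\kappa/2}S_{\tau(s)+\lfloor nt\rfloor}\big).$$
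By (21) and (5), $V_n^\varepsilon$ converges in law to $(\xi,\Sigma)_{T(\ln\varepsilon)+\,\cdot}$ as $n\to\infty$.

On $\{\tau(s)\le\eta n\}$, the pair in (a) equals $V_n^\varepsilon(t)$ for some $t\in[1-\eta,1]$. By (11), for each $\eta\in(0,1)$,
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb P\big(\tau(s)>\eta n\big)=0 .$$
Let $n\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$. Since $T(\ln\varepsilon)\to0$ and $(\xi,\Sigma)$ is continuous at $t=1$, part (a) follows.

**Step 6. Proof of (b).** The convergence follows from (a), because $g(x)\sim\bar g(x)$ as $x\to0$. To find the second moment, we evaluate
$$I=\mathbb E\int_0^\infty\bar g(\xi_t)^2\,\mathbb 1_{\{1\le\Sigma_t\le e\}}\,dt$$
in two ways. By (5) and Tonelli's theorem,
$$
I=\mathbb E\Big[\bar g(\xi_1)^2\int_0^\infty\mathbb 1_{\{1\le t^{\kappa/2}\Sigma_1\le e\}}\frac{dt}t\Big]=\frac2\kappa\,\mathbb E\,\bar g(\xi_1)^2 .
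$$
On the other hand, $\bar g(\xi_t)^2=e^{-2v/\kappa}\bar g(W_v)^2$ at $t=T(v)$. This substitution gives
$$
I=\int_0^1\mathbb E\,\frac{\bar g(W_v)^2}{\omega\bar f(W_v)}\,dv=\frac\kappa\omega\int\bar G\,d\pi .
$$
On each half-line, $\bar f(z)\,dz=d\bar g(z)$ and $|\bar g|$ is proportional to $\bar G^{1/\kappa}$. Under $\pi$, the variable $\bar G$ is therefore gamma distributed with shape $1/\kappa$ and rate $\lambda$. Thus $I=1/(\omega\lambda)$, which gives (6). The choices $\omega=1$ and $\omega=\kappa/2$ yield the two values in (b). ∎

### 5.3. Proof of Proposition 3

Put $\gamma_n=1/(na_n)$. Let $\gamma_n^0$ be the value obtained when the last summand of $f_n$ is deleted. It is $\mathcal F_{n-1}$-measurable, it is at most $1/(\mu n)$, and $|\gamma_n-\gamma_n^0|\le C/(n^2h_n)\le Cn^{-1-\beta}$. Hence
$$x_n=x_{n-1}-\gamma_n^0g_{b_n}(x_{n-1})+e_n,$$
where $e_n$ is the sum of a martingale difference bounded by $C/n$ and a term bounded by $Cn^{-1-\beta}$.

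Put $R_n=\sum_{k>n}e_k$. By Azuma's inequality and a union bound, the event
$$E_m=\{|R_n|\le n^{-\beta/2}\text{ for all }n\ge m\}$$
satisfies $\mathbb P(E_m|\mathcal F_m)\ge1/2$ for all large $m$.

Let $z_n=x_n+R_n$, so that $z_n=z_{n-1}-\gamma_n^0g_{b_n}(x_{n-1})$. Let $t_n=(\Lambda\ln n)^{-1/(\alpha-1)}$, so that $t_{n-1}-t_n\sim\Lambda t_{n-1}^\alpha/((\alpha-1)n)$. On $E_m$, for $m$ large and $n>m$, we distinguish two cases.

- If $t_{n-1}\le z_{n-1}\le2t_{n-1}$, then $|x_{n-1}|+b_n\le3t_{n-1}$. Lemma 4(a) gives $z_n\ge t_{n-1}-Ct_{n-1}^\alpha/n$, with $C$ independent of $\Lambda$. This is at least $t_n$ if $\Lambda$ is large.
- If $z_{n-1}>2t_{n-1}$, then $z_n\ge2t_{n-1}-1/(\mu n)\ge t_n$.

Thus, on $E_m$, the inequality $z_m\ge t_m$ propagates to all $n\ge m$.

Choose $d>0$ with $F(3d)<1$. The event $\{X_1,\dots,X_m>3d\}$ has positive probability. On this event, for $n\le m$ beyond a fixed index, $x_{n-1}\le2d$ implies $x_n-x_{n-1}\ge c/(n\ln n)$. These bounds have a divergent sum, and every step is at most $1/(\mu n)$. Hence $x_m\ge d$ on this event when $m$ is large. On its intersection with $E_m$ we have $z_m\ge t_m$, and therefore $x_n\ge t_n-n^{-\beta/2}$ for all $n\ge m$. ∎

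## Appendix

The first lemma collects the properties of the smoothed functions.

**Lemma 4.** *Assume (A1)–(A3) with $q_p=0$, and put $r=|x|+h$.*

(a) *For $r$ small enough, $f_h(x)\asymp r^{\alpha-1}$, $G_h(x)\asymp r^{\alpha+1}$ and $|g_h(x)|\le Cr^\alpha$.*

(b) *If $x\to0$ and $h/|x|\to0$, then $f_h(x)\sim\bar f(x)$, $g_h(x)\sim\bar g(x)$ and $G_h(x)\sim\bar G(x)$.*

(c) *For all $x$ and all $h>0$, $f_h(x)\le C(1+h^{\alpha_0-1})$, where $\alpha_0=\min\{\alpha,1\}$.*

*Proof.* Let $\bar f_h(x)=\int\bar f(x-hz)K(z)\,dz$. This function is homogeneous of degree $\alpha-1$ in $(x,h)$. It is positive and continuous on the compact set $\{|x|+h=1,\ h\ge0\}$, with value $\bar f(x)$ at $h=0$.

Given $\varepsilon>0$, we have $|f-\bar f|\le\varepsilon\bar f$ almost everywhere on some interval $[-\eta,\eta]$. For $|x|\le\eta/2$, the complement of this interval contributes $O(e^{-c/h})=o(r^{\alpha+1})$ to the convolutions. Hence $f_h=\bar f_h+o(r^{\alpha-1})$ as $r\to0$.

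The same argument gives $G_h=\bar G_h+o(r^{\alpha+1})$ and $g_h=\bar g_h+o(r^\alpha)$. Here $\bar G_h$ and $\bar g_h$ are homogeneous and continuous, and $\bar G_h$ is positive. This proves (a) and (b).

For (c), use $f(z)\le C(1+|z|^{\alpha_0-1})$ and split the convolution at $|z|=h$. ∎

The next lemma combines a special case of the theorem of Robbins and Siegmund (1971) with the conditional Borel–Cantelli lemma (Hall and Heyde, 1980, Chapter 2).

**Lemma 5.** *Let $V_n$ and $Z_n$ be nonnegative and adapted. If $\mathbb E[V_{n+1}|\mathcal F_n]\le V_n-Z_n$, then $V_n$ converges and $\sum Z_n<\infty$ a.s. For any nonnegative, adapted and uniformly bounded sequence $(Z_n)$, the series $\sum Z_n$ and $\sum\mathbb E[Z_n|\mathcal F_{n-1}]$ a.s. converge or diverge together.*

The following facts are taken from Jacod and Shiryaev (2003, Sections VI.4 and IX.1).

**Lemma 6.** *Let $\mathcal M^s$ be martingales starting from $0$, whose jumps are bounded by constants tending to $0$ and whose predictable brackets are C-tight. Then $(\mathcal M^s)$ is C-tight. If $Z^s$ is adapted and $(\mathcal M^s,\langle\mathcal M^s\rangle,Z^s)$ converges in law to a continuous process $(\mathcal M,V,Z)$, then $\mathcal M$ is a local martingale with bracket $V$ in the filtration generated by the limit.*

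The last lemma is standard in the theory of one-dimensional diffusions (Kallenberg, 2002, Chapter 23).

**Lemma 7.** *Consider a regular diffusion on $\mathbb R$ whose scale function is onto $\mathbb R$. The time change by the additive functional $\int k(w)\,d\zeta$, with $k$ locally integrable for the speed measure and positive almost everywhere for it, keeps the scale function and multiplies the speed measure by $k$. If the speed measure is finite, its normalization $\pi$ is invariant, and $P_v(z,\cdot)\to\pi$ in total variation for every $z$.*

Since $P_v(z,(-\infty,y])$ is monotone in $z$, it converges to $\pi((-\infty,y])$ uniformly for $z$ in compact sets. The solution of (3) has scale density $e^{\lambda\bar G}$ and speed density proportional to $e^{-\lambda\bar G}$, and we apply the lemma with $k=\omega\bar f$.

## References

Amiri, A., Thiam, B., 2014. A smoothing stochastic algorithm for quantile estimation. Statist. Probab. Lett. 93, 116–125.

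Bercu, B., Fredes, L., Gbaguidi, E., 2025. An hybrid stochastic Newton algorithm for logistic regression. arXiv:2512.01790.

Bercu, B., Godichon-Baggioni, A., Portier, B., 2020. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. SIAM J. Control Optim. 58, 348–367.

Breiman, L., Meisel, W., Purcell, E., 1977. Variable kernel estimates of multivariate densities. Technometrics 19, 135–144.

Chen, L., Keilbar, G., Wu, W.B., 2025. Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.

Holst, U., 1987. Recursive estimation of quantiles using recursive kernel density estimators. Sequential Anal. 6 (3).

Jacod, J., Shiryaev, A.N., 2003. Limit Theorems for Stochastic Processes, second ed. Springer.

Kallenberg, O., 2002. Foundations of Modern Probability, second ed. Springer.

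Kaniovski, Y., Pflug, G., 1995. Non-standard limit theorems for urn models and stochastic approximation procedures. Comm. Statist. Stochastic Models 11, 79–102.

Kersting, G.D., 1978. A weak convergence theorem with application to the Robbins–Monro process. Ann. Probab. 6, 1015–1025.

Knight, K., 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Statist. 26, 755–770.

Lamperti, J., 1972. Semi-stable Markov processes. I. Z. Wahrsch. Verw. Gebiete 22, 205–225.

Ljung, L., Pflug, G., Walk, H., 1992. Stochastic Approximation and Optimization of Random Systems. Birkhäuser.

McGregor, A., Valiant, P., 2012. The shifting sands algorithm. In: Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms.

Robbins, H., Monro, S., 1951. A stochastic approximation method. Ann. Math. Statist. 22, 400–407.

Robbins, H., Siegmund, D., 1971. A convergence theorem for non-negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press, pp. 233–257.

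Smirnov, N.V., 1952. Limit distributions for the terms of a variational series. Amer. Math. Soc. Transl. 67.

Tierney, L., 1983. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. SIAM J. Sci. Stat. Comput. 4, 706–711.

Yu, Y., Banerjee, M., Ritov, Y., 2026. The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591, version of November 2026.

Zhang, J., Mao, C., Mukherjee, D., 2026. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.

Zhu, Y., Chatterjee, S., Duchi, J., Lafferty, J., 2016. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596.
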